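# Adaptive deconvolution below the noise level of the empirical error characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider density deconvolution when the error law must be learned from a pure noise sample or from repeated measurements. The usual adaptive estimators discard the frequencies at which the empirical characteristic function of the errors is smaller than its standard deviation. We show that many of these frequencies can be used safely. Our estimator satisfies a non-asymptotic oracle bound with universal constants, which implies both bounds of Kappus and Mabon (2014) under weaker assumptions. For standard error laws, such as the Laplace and Gamma laws, it also reduces the cost of not knowing the errors by a power of the sample size. If the characteristic functions of target and error decay with orders $\alpha$ and $\beta$, the exponent of the noise sample size rises from $(2\alpha-1)/(2\beta)$ to $(2\alpha-1)/(2\beta-1/2)$, both capped at one. A lower bound shows that no estimator obeying the bound of Kappus and Mabon achieves a larger exponent.

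**MSC subject classifications:** Primary 62G07; secondary 62G20.

**Keywords and phrases:** Adaptive estimation, deconvolution, unknown error distribution, oracle inequality, replicate observations.

## 1. Introduction

This paper is about the cost of not knowing the error distribution in adaptive deconvolution. The density $f$ of a real random variable $X$ is to be estimated in one of two models.

**Model 1 (NS, noise sample).** One observes $Y_j=X_j+\varepsilon_j$ for $j\le n$, together with pure errors $\varepsilon_{-1},\dots,\varepsilon_{-M}$.

**Model 2 (RD, replicate data).** One observes $Y_{j,k}=X_j+\varepsilon_{j,k}$ for $j\le n$ and $k=1,2$.

In both models, the $X_j$ are copies of $X$, the errors have a common unknown characteristic function $\varphi$, and all these variables are independent.

Rates for Model 1 go back to Neumann [19]; see also [13]. For Model 2 we refer to [8, 6]. Adaptive procedures were developed in [5, 15, 7]. Kappus and Mabon [17] proved oracle bounds for both models, for every $M$ and without any condition on the decay of $\varphi$. Later work treats aggregation on the circle [14] and multiplicative errors [3, 16].

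In all $\mathbb L^2$ oracle bounds for Model 1 that we know of, the estimation of $\varphi$ costs at least Neumann's term

$$\int |f^*(u)|^2\Big(1\wedge\frac1{M|\varphi(u)|^2}\Big)du, \tag{1}$$

or its maximum over a class. This term comes from estimating $\varphi(u)$ separately at each frequency and giving up once the estimate is below $M^{-1/2}$. It is rate optimal in the worst case over classes of errors defined through $|\varphi|$ alone [19].

For most error laws of interest, however, $\varphi$ varies regularly and can be estimated better by pooling frequencies. The difficulty is that regularity cannot be assumed. If the pooled estimate is much smaller than $\varphi$, dividing by it destroys the guarantee of [17].

Our procedure groups the frequencies according to the harm such a mistake would do. It uses a group only if fresh data certify that the energy of $\varphi$ on it has not been underestimated. On a set of measure $k$, this energy can be bounded with precision about $\sqrt k/M$, whereas estimating $\varphi$ there frequency by frequency costs $k/M$. The resulting bound (Theorem 3.1) is never worse than those of [17], up to a constant. It is polynomially better for regular errors when the term (1) dominates (Corollary 4.1), and the gain in the exponent is the largest possible (Theorem 4.2).

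Several ingredients are known. The idea that a structured operator can be denoised before inversion is due to Hoffmann and Reiß [11]. They work in Gaussian white noise and assume a prescribed degree of ill-posedness. Our default pilot is a variant of wavelet thresholding [9]. For thresholding in the spectral domain, see [10, 21]. The square root gain for quadratic functionals is classical [1, 20]. The lower bound combines Ingster's mixture method [12] with a constrained risk argument in the spirit of [4]. What we add is the certification rule, the oracle bound it yields, and the sharp exponent.

Section 2 introduces the assumptions and the estimators. Section 3 contains the selection rule and the main theorem. Rates and their optimality are discussed in Section 4, and Section 5 concludes. The proofs are collected in Section 6.

## 2. Statistical model, estimation procedure and risk bounds

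### 2.1. Notations

We write $h^*(u)=\int e^{iux}h(x)\,dx$. The $\mathbb L^2(\mathbb R)$-norm is $\|h\|$, and $\|h\|_A^2=\int_A|h|^2$. The Lebesgue measure of $A$ is $|A|$. The function $h_m$ is defined by $h_m^*=h^*\mathbb 1_{[-\pi m,\pi m]}$. We put $a/0=\infty$ for $a>0$.

The notation $a\lesssim b$ means $a\le Cb$. The constant is universal, except in Sections 4, 6.4 and 6.5, where it may depend on the fixed error law and the fixed parameters.

### 2.2. Statistical model and estimators

We assume only the following.

**(B1)** $f\in\mathbb L^2(\mathbb R)$.

**(B2)** In the RD-model, $\varphi$ is real and nonnegative.

In the NS-model, the error law is therefore arbitrary. The assumptions of [17] are that $f$ and the error density $f_\varepsilon$ are square integrable (A1), that $\varphi$ has no zeros (A2) and, in the RD-model, that the errors are symmetric (A3). They imply (B1) and (B2).

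Put $M=n$ in the RD-model. In both models, suppose that $M\wedge n\ge18$ and let

$$\nu=\lfloor n/2\rfloor,\qquad N=\lfloor (M\wedge n)/6\rfloor,\qquad L=\log N .$$

In the NS-model, set $d=1$ and $Z_i=\varepsilon_{-i}$. In the RD-model, set $d=2$, $Y_i=Y_{i,1}$ and $Z_i=Y_{\nu+i,1}-Y_{\nu+i,2}$. Then $Y_1,\dots,Y_\nu,Z_1,\dots,Z_{3N}$ are independent, and the $Z_i$ have characteristic function

$$\psi=\varphi^d .$$

Let $\hat f_Y^*$ be the empirical characteristic function of $Y_1,\dots,Y_\nu$. Let $\hat\psi_0,\hat\psi_1,\hat\psi_2$ be those of the three consecutive blocks of $N$ variables $Z_i$. We call $Y_1,\dots,Y_\nu,Z_1,\dots,Z_N$ the *training data*.

Let $U=2^J$ be the largest power of two not exceeding $N/L$. Define the bands $I_0=[-1,1]$ and $I_j=\{2^{j-1}<|u|\le2^j\}$ for $j\ge1$. Put

$$D=1+(\|f_Z\|_\infty\wedge N),$$

where $\|f_Z\|_\infty=\infty$ if $Z_1$ has no bounded density. Its empirical substitute is

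$$\hat D=17+2\hat H,\qquad \hat H=\frac UN\max_{i\in\mathbb Z}\#\{l\le N: i\le UZ_l<i+1\}.$$

**The pilot.** A *pilot* is any jointly measurable estimator $\tilde\psi$ of $\psi$ computed from the training data. It may, for instance, come from a parametric fit, which need not be correctly specified.

The *default pilot* is nonparametric. Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to one on $\{1/2\le|u|\le1\}$ and supported in $\{1/4\le|u|\le2\}$. For $1\le j\le J$, let $h^{(j)}$ and $\hat h^{(j)}$ be the inverse Fourier transforms of $\chi(\cdot/2^j)\psi$ and $\chi(\cdot/2^j)\hat\psi_0$. Set

$$\tilde\psi=\Big(\operatorname{sign}(\hat h^{(j)})\,(|\hat h^{(j)}|-\tau_j)_+\Big)^*\quad\text{on }I_j,\qquad \tau_j=8\sqrt{\hat D2^jL/N}.$$

On the remaining bands, set $\tilde\psi=\hat\psi_0$.

**The preliminary estimator.** Let

$$r=\sqrt{8L/N},\qquad s(u)=\sqrt{8\log(n+|u|)/\nu}.$$

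Let $\bar\psi(u)$ be the projection of $\tilde\psi(u)$ onto the closed disc with centre $\hat\psi_0(u)$ and radius $r$. In the RD-model, project the result further onto $[0,\infty)$. With $\Pi(z)=z/(|z|\vee1)$, estimate $f^*$ by

$$g(u)=\Pi\left(\frac{\hat f_Y^*(u)\,\mathbb 1\{|\hat f_Y^*(u)|\ge2s(u)\}}{\bar\psi(u)^{1/d}}\right),$$

and put $g(u)=0$ if $\bar\psi(u)=0$. It remains to decide at which frequencies $g$ is used.

### 2.3. Upper risk bounds

Our benchmark is Theorem 3.1 of [17]. For a collection $\mathcal M\subset[0,\sqrt{M\wedge n}]$, it bounds the risk of a penalized spectral cutoff estimator by a multiple of

$$\inf_{m\in\mathcal M}\big\{\|f-f_m\|^2+\operatorname{pen}(m)\big\}+\frac1{M\wedge n}. \tag{2}$$

Here, for some $\kappa>0$ and up to numerical factors,

$$\operatorname{pen}(m)=\int_{-\pi m}^{\pi m}\Big(\frac{\log n}{n|\varphi(u)|^2}+\frac{|f^*(u)|^2\log M}{M|\varphi(u)|^4}\Big)\log^{1+\kappa}(e+|u|)\,du .$$

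The pilot enters our bound only through its risks $e_j=\mathbb E\|\tilde\psi-\psi\|_{I_j}^2$.

**Proposition 2.1.** *For every error law, the default pilot satisfies $e_0\le2/N$ and*

$$e_j\lesssim\int\Big(h^{(j)}(x)^2\wedge\frac{D2^jL}{N}\Big)dx+\frac1N,\qquad 1\le j\le J .$$

## 3. Data driven frequency selection and oracle bounds

Frequencies with $|\bar\psi|\ge4r$ are always used. Below this level, the ratio $W=|g|^2/|\bar\psi|^2$ measures how sensitive $g$ is to an error in $\bar\psi$. For $j\le J$, split the set $\{u\in I_j: 1/N\le|\bar\psi(u)|<4r\}$ into *cells*, according to which of the conditions

$$W\le\frac1N,\qquad\qquad \frac{2^{l-1}}N<W\le\frac{2^l}N\quad(1\le l\le\lceil3\log_2N\rceil)$$

holds. The cells cover the set, because $W\le N^2$ on it.

For $A\subset I_j$, define

$$T(A)=\operatorname{Re}\int_A\hat\psi_1\overline{\hat\psi_2},\qquad z_j=324\,\frac{\hat DL\sqrt{|I_j|}}N .$$

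A cell $A\subset I_j$ is *accepted* if

$$T(A)+z_j\le6\|\bar\psi\|_A^2. \tag{3}$$

Let $\hat S$ be the union of $\{|\bar\psi|\ge4r\}$ and of all accepted cells. The estimator $\hat f$ is the real part of the inverse Fourier transform of $g\mathbb 1_{\hat S}$. The proof below shows that $g\mathbb 1_{\hat S}\in\mathbb L^2$ almost surely.

To state the result, put

$$v_1(u)=|f^*(u)|^2\wedge\frac{\log(n+|u|)}{n|\varphi(u)|^2},\qquad v_2(u)=|f^*(u)|^2\Big(1\wedge\frac{L}{N|\psi(u)|^2}\Big),$$

and $E_t=\{|f^*|^2>t|\psi|^2\}$. For $j\le J$, define

$$\rho_j=\inf_{t\ge0}\left\{t\Big(e_j+\frac{DL^2\,2^{j/2}}N\Big)+\int_{I_j\cap E_t}v_2\right\}, \tag{4}$$

with the convention $0\cdot\infty=0$. For $j>J$, let $\rho_j=\int_{I_j}v_2$.

**Theorem 3.1.** *There is a universal constant $C$ such that, in both models, under (B1)–(B2) and for every pilot,*

$$\mathbb E\|\hat f-f\|^2\le C\Big(\int v_1+\sum_{j\ge0}\rho_j+\frac1N\Big). \tag{5}$$

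Taking $t=0$ in every band gives the following bound, in which neither the pilot nor $D$ appears.

**Corollary 3.2.** *Under the same assumptions,*

$$\mathbb E\|\hat f-f\|^2\lesssim\inf_{m\ge0}\left\{\|f-f_m\|^2+\int_{-\pi m}^{\pi m}\Big(\frac{\log(n+|u|)}{n|\varphi(u)|^2}+\frac{|f^*(u)|^2\log M}{M|\varphi(u)|^{2d}}\Big)du\right\}+\frac1{M\wedge n}.$$

*In particular, the risk of $\hat f$ is at most a universal multiple of (2), in both models.*

**Remark 1.** The gain comes from $t>0$. Suppose that $|f^*/\psi|^2$ is of constant order $w$ on $I_j$. The classical cost of using this band is $w2^j/N$. Choosing $t=\sup_{I_j}|f^*/\psi|^2$ removes the integral in (4). The cost becomes $w(e_j+2^{j/2}/N)$, up to the factor $DL^2$. For a good pilot, the length of the band is thus replaced by its square root.

**Remark 2.** No moment assumption is needed, and the cutoff in Corollary 3.2 is unrestricted. In the NS-model, the errors need not have a density and $\varphi$ may vanish.

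## 4. Illustrations

### 4.1. Rates for regular errors

For $\alpha>1/2$ and $R>1$, let $\mathcal F(\alpha,R)$ be the set of densities with $|f^*(u)|\le R(1+|u|)^{-\alpha}$. Consider errors with a bounded density and with

$$|\varphi(u)|\asymp(1+|u|)^{-\beta}\quad\text{for some }\beta\ge1. \tag{6}$$

We call them *regular of order $\beta$* if, in addition, $\varphi$ is a finite sum of terms $e^{ix_lu}a_l(u)$, with $x_l\in\mathbb R$ and

$$|a_l^{(q)}(u)|\le C_q(1+|u|)^{-\beta-q}\quad\text{for all }q\ge0 .$$

Laplace laws and Gamma laws with shape at least one are regular. So are their shifts, reflections and convolutions.

Put $\gamma=d\beta$ and

$$\theta_0=1\wedge\frac{2\alpha-1}{2\gamma},\qquad\theta=1\wedge\frac{2\alpha-1}{2\gamma-1/2}.$$

**Corollary 4.1.** *Assume (B2), use the default pilot, and let $\eta>0$.*

*(i) If the errors are regular of order $\beta$, then*

$$\sup_{f\in\mathcal F(\alpha,R)}\mathbb E\|\hat f-f\|^2\lesssim\Big(\frac{\log n}n\Big)^{\frac{2\alpha-1}{2\alpha+2\beta}}+(M\wedge n)^{-\theta+\eta}.$$

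*(ii) Suppose only that the errors have a bounded density, satisfy (6), and have $|\varphi'(u)|\lesssim(1+|u|)^{-\beta-1}$. Then the same bound holds with $\theta\wedge\frac{2\alpha}{2\gamma+1}$ in place of $\theta$.*

Up to the logarithm, the first term is the usual rate for known errors. Both new exponents exceed $\theta_0$ whenever $\theta_0<1$. The estimator does not depend on $\alpha$, $\beta$ or $R$, nor on whether the errors are regular.

### 4.2. Comparison with [17] and influence of $M$

The bounds of [19, 5, 17] give at best the exponent $\theta_0$. This limitation belongs to the estimators themselves.

To see this, let $\hat\psi$ be the empirical characteristic function of $M$ copies of $Z_1$. Along any sequence of frequencies, $\sqrt M(\hat\psi-\psi)$ has a subsequence with a centred Gaussian limit. Every such limit charges the open disc of radius $1/2$. Hence, for large $M$, the probability of $|\hat\psi(u)|<M^{-1/2}$ is bounded away from zero, uniformly on $\{|\psi|\le M^{-1/2}/2\}$.

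Now suppose that $|f^*(u)|\asymp(1+|u|)^{-\alpha}$ and that (6) holds. Any estimator whose Fourier transform vanishes on $\{|\hat\psi|<M^{-1/2}\}$ then has risk at least of order

$$\int_{\{|\psi|\le M^{-1/2}/2\}}|f^*|^2\asymp M^{-(2\alpha-1)/(2\gamma)}.$$

This applies to the estimators of [17], however the cutoff is chosen. The table gives three examples.

| Model | Target | Error | $\theta_0$ | $\theta$ |
|---|---|---|---|---|
| NS | exponential | exponential | $1/2$ | $2/3$ |
| NS | Laplace | Laplace | $3/4$ | $6/7$ |
| RD | exponential | Laplace | $1/8$ | $2/15$ |

In the RD-model with regular errors, the known-error rate is now reached, up to a logarithm, for $\alpha>\beta-1/4$. The bound (2) requires $\alpha\ge\beta$.

### 4.3. Optimality of the exponent

One can converge faster by trusting a model for the errors. The next result shows that this necessarily forfeits the bound (2), even if the estimator is designed for one particular error law.

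**Theorem 4.2.** *Consider the NS-model with $M\to\infty$ and any $n=n(M)\ge M$. Let $\tilde f$ be estimators such that, for all pairs of densities satisfying (A1) and (A2),*

$$\mathbb E\|\tilde f-f\|^2\le\Lambda_M\big(\|f-f_1\|^2+\operatorname{pen}(1)+1/M\big), \tag{7}$$

*where $1\le\Lambda_M=M^{o(1)}$. Fix a symmetric error law that is regular of order $\beta>1$, and let $1/2<\alpha<\beta+1/4$. Under this error law,*

$$\sup_{f\in\mathcal F(\alpha,R)}\mathbb E\|\tilde f-f\|^2\ge M^{-\theta-o(1)}.$$

Condition (7) is the bound (2) at the single cutoff $m=1$, with any subpolynomial loss allowed. Our estimator satisfies it by Corollary 3.2. The stated range of $\alpha$ is exactly the range in which $\theta<1$.

## 5. Concluding remarks

The standard deviation of the empirical characteristic function is not the limit for deconvolution with distribution-free guarantees. On a band of length $k$, the limit for $|\varphi|^2$ is of order $1/(M\sqrt k)$ rather than $1/M$. Since the pilot is arbitrary, Theorem 3.1 also allows a parametric guess of the error law to be used without losing the bound (2).

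Some points remain open. Our bound keeps logarithmic factors, which can be avoided for cutoff estimators under decay conditions on the errors [15, 3]. Theorem 4.2 concerns the NS-model only, and we make no optimality claim in the RD-model. The numerical constants were chosen to keep the proofs short and would need calibration in practice.

## 6. Proofs

### 6.1. Preliminaries

We use three standard inequalities, see [2].

* *Hoeffding.* At a fixed frequency, an empirical characteristic function based on $k$ observations deviates from its mean by more than $x$ with probability at most $4e^{-kx^2/4}$.
* *Bernstein.* Consider $N$ i.i.d. centred real variables, bounded by $b$ and with variance at most $v$. Their mean exceeds $\sqrt{2vx/N}+bx/(3N)$ in modulus with probability at most $2e^{-x}$.
* *Bounded differences.* If changing one of $N$ independent arguments changes a function by at most $c$, the function exceeds its mean by $y$ with probability at most $e^{-2y^2/(Nc^2)}$.

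Let $H=U\max_i\mathbb P(i\le UZ_1<i+1)$ and $D_0=1+H$. Note that $D_0\le D$ and $UL\le N$. Part (i) of the next lemma is Gallagher's large sieve argument, see [18].

**Lemma 6.1.** *(i) If $G\in\mathbb L^2$ is continuous and $G^*$ is supported in $[-2U,2U]$, then $\mathbb E|G(Z_1)|^2\le5H\|G\|^2$.*

*(ii) The event $\Omega=\{D_0\le\hat D\le33D\}$ has probability at least $1-2N^{-2}$.*

*Proof.* (i) On an interval $Q$ of length $1/U$, we have $\sup_Q|G|^2\le U\int_Q|G|^2+2\int_Q|GG'|$. Since $\|G'\|\le2U\|G\|$, these suprema over the intervals $[i/U,(i+1)/U)$ sum to at most $5U\|G\|^2$. Each interval has probability at most $H/U$.

(ii) The lower bound is trivial if $H\le16$. Otherwise, the count in a most likely interval is binomial with mean $\mu=NH/U\ge16L$. By Chernoff's bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le N^{-2}$.

For the upper bound, let $\mu_i$ be the mean counts and put $y=8DN/U$. Then $y\ge8L$ and $y\ge e^2\mu_i$. The probability that some count reaches $y$ is at most

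$$\sum_i(e\mu_i/y)^y\le\sum_i(e\mu_i/y)e^{1-y}\le Ne^{-y}\le N^{-7}.$$

Outside this event, $\hat H\le8D$. ∎

**Lemma 6.2.** *Let $j\le J$ and let $A\subset I_j$ be determined by the training data. Conditionally on these data, with probability at least $1-7N^{-2}$,*

$$\big|T(A)-\|\psi\|_A^2\big|\le\tfrac12\|\psi\|_A^2+324D_0L\sqrt{|I_j|}/N .$$

*Proof.* Put $\zeta_i=\hat\psi_i-\psi$ for $i=1,2$, and $\omega=\sqrt{D_0L/N}$. For a fixed $a\in\mathbb L^2(A)$, let $G(z)=\int_Ae^{iuz}\overline{a(u)}\,du$. Then $|G|\le\sqrt{2U}\|a\|_A$, and Lemma 6.1 gives $\mathbb E|G(Z_1)|^2\le32H\|a\|_A^2$. By Bernstein's inequality, with probability at least $1-2N^{-2}$,

$$\Big|\operatorname{Re}\int_A\zeta_i\bar a\Big|\le(\sqrt{128H}+2)\sqrt{L/N}\,\|a\|_A\le12\omega\|a\|_A .$$

We apply this to $\zeta_1$ and $\zeta_2$ with $a=\psi$. We apply it once more to $\zeta_2$ with $a=\zeta_1$, conditionally on $\zeta_1$.

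Next, $\mathbb E\|\zeta_1\|_A\le\sqrt{|A|/N}$, and one observation changes $\|\zeta_1\|_A$ by at most $2\sqrt{|A|}/N$. Hence $\|\zeta_1\|_A\le3\omega\sqrt{|I_j|}$ with probability at least $1-N^{-2}$.

On these four events,

$$\big|T(A)-\|\psi\|_A^2\big|\le24\omega\|\psi\|_A+36\omega^2\sqrt{|I_j|}\le\tfrac12\|\psi\|_A^2+288\omega^2+36\omega^2\sqrt{|I_j|}.$$

Since $|I_j|\ge1$, the claim follows. ∎

**Proof of Proposition 2.1.** The bound on $e_0$ is immediate. For $j\ge1$, let $K$ be the inverse transform of $\chi(\cdot/2^j)$. Then $\|K\|^2\le2^j$, $\|K\|_\infty\le2^j$ and $\hat h^{(j)}(x)=N^{-1}\sum_{i\le N}K(x-Z_i)$.

Put $\xi=\hat h^{(j)}-h^{(j)}$ and $\sigma^2(x)=\mathbb EK(x-Z_1)^2$. We have $\int\sigma^2\le2^j$, and Lemma 6.1 gives $\sigma^2\le v:=8D_02^j$.

Let $\tau=8\sqrt{D_02^jL/N}$ and $\lambda=N\tau/(2v)$. Then $2\lambda\|K\|_\infty/N\le\tau/(8D_0)\le1$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ therefore yields $\mathbb E\cosh(\lambda\xi(x))\le\exp(\lambda^2\sigma^2(x)/N)$.

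For $y\ge c\ge0$,

$$e^{-c}(\cosh y-1)=\tfrac12e^{y-c}(1-e^{-y})^2\ge\cosh(y-c)-1\ge\tfrac12(y-c)^2 .$$

Combining these facts with $e^y-1\le ye^y$, we obtain

$$\mathbb E(|\xi(x)|-\tau)_+^2\le\frac{2\sigma^2(x)}Ne^{\lambda^2v/N-\lambda\tau}=\frac{2\sigma^2(x)}{N^3}. \tag{8}$$

The error of soft thresholding at $x$ is at most $(|h^{(j)}(x)|\wedge2\tau_j)+(|\xi(x)|-\tau_j)_+$. On $\Omega$, we have $\tau\le\tau_j\lesssim\sqrt{D2^jL/N}$. Plancherel's identity and (8) then give the claimed bound on $\Omega$. On $\Omega^c$, the squared error is $\lesssim2^j\le N$, which contributes $\lesssim1/N$. ∎

### 6.2. A technical auxiliary result

This subsection is deterministic. Call a frequency $u$ *good* if

$$|\hat f_Y^*(u)-f^*(u)\varphi(u)|\le s(u)\qquad\text{and}\qquad|\hat\psi_0(u)-\psi(u)|\le r, \tag{9}$$

and *bad* otherwise. Put $\delta=|\bar\psi-\psi|$, so that always $\delta\le2+r\le4$. Projection onto a convex set does not increase the distance to its points. Therefore

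$$\delta\le|\tilde\psi-\psi|\wedge2r\quad\text{wherever the second inequality in (9) holds.} \tag{10}$$

For $t\ge0$, define

$$c_t=v_1+t\delta^2+v_2\mathbb 1_{E_t}+\mathbb 1_{\{\text{bad}\}} .$$

**Lemma 6.3.** *The following statements hold at every frequency.*

*(a) If $\bar\psi\ne0$ and $|\psi|\le5|\bar\psi|$, or if $|\bar\psi|\ge4r$, then $|g-f^*|^2\lesssim c_t$.*

*(b) If $|\bar\psi|<4r$, then $|f^*|^2\lesssim t|\psi|^2+c_t$.*

*(c) If $0<|\bar\psi|<4r$, $|\psi|\le5|\bar\psi|$ and $W>2500t$, then $|g|^2\lesssim c_t$.*

*Proof.* Since $|g|\le1$ and $|f^*|\le1$, we may assume that the frequency is good.

Let $F=\hat f_Y^*/\varphi$ if $|\hat f_Y^*|\ge2s$, and $F=0$ otherwise. In the first case $|f^*\varphi|\ge s$, so $\varphi\ne0$ and $|F-f^*|\le s/|\varphi|\le|f^*|$. In the second case $|f^*\varphi|<3s$. In both cases,

$$|F|\le2|f^*|,\qquad|F-f^*|^2\lesssim v_1 .$$

(a) By (10), the second hypothesis implies the first. We have $g=\Pi(Fq)$ with $q=\varphi/\bar\psi^{1/d}$. Here $|q|\le5$ and $|q-1|\le|q^d-1|=\delta/|\bar\psi|$, where for $d=2$ we use $q\ge0$. Since $\Pi$ is the projection onto the unit disc,

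$$|g|\le10|f^*|,\qquad|g-f^*|\le|F-f^*|+2|f^*|\big(6\wedge\delta/|\bar\psi|\big). \tag{11}$$

Outside $E_t$, we have $|f^*|^2\delta^2/|\bar\psi|^2\le25t\delta^2$. On $E_t$, the bound $\delta/|\bar\psi|\le10r/|\psi|$ shows that the square of the last term in (11) is $\lesssim v_2$.

(b) Outside $E_t$, the claim holds by definition. By (10), $|\psi|<6r$. Hence $|f^*|^2\lesssim v_2$, which settles the claim on $E_t$.

(c) By (11), $100|f^*|^2\ge|g|^2>2500t|\bar\psi|^2\ge100t|\psi|^2$. The frequency therefore lies in $E_t$, and $|g|^2\le100|f^*|^2\lesssim v_2$ as in (b). ∎

Call a cell $A\subset I_j$ *reliable* if $\big|T(A)-\|\psi\|_A^2\big|\le\frac12\|\psi\|_A^2+z_j$. The next result is the key step. It holds for all $t$ at once, although the rule (3) does not involve $t$.

**Proposition 6.4.** *For every reliable cell $A\subset I_j$ and every $t\ge0$,*

$$\|g\mathbb 1_{\hat S}-f^*\|_A^2\lesssim\int_Ac_t+tz_j+\frac{|A|L}{N^2}.$$

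*Proof.* Suppose first that $A$ is not accepted. Then $6\|\bar\psi\|_A^2<\frac32\|\psi\|_A^2+2z_j$. Together with $\|\psi\|_A^2\le2\|\bar\psi\|_A^2+2\|\delta\|_A^2$, this gives

$$\|\psi\|_A^2\le4\|\delta\|_A^2+\tfrac43z_j .$$

The loss on $A$ is $\|f^*\|_A^2$, and Lemma 6.3(b) yields the claim.

Suppose now that $A$ is accepted. Then $\|\psi\|_A^2\le12\|\bar\psi\|_A^2$. Let $A'=A\cap\{|\psi|>5|\bar\psi|\}$. We have $\|\bar\psi\|_{A'}^2\le\|\psi\|_A^2/25\le\frac12\|\bar\psi\|_A^2$, so that

$$\|\bar\psi\|_{A'}^2\le\|\bar\psi\|_{A\setminus A'}^2. \tag{12}$$

The loss on $A\setminus A'$ is controlled by Lemma 6.3(a). On $A'$, we have $\delta\ge\frac45|\psi|\ge4|\bar\psi|$, so Lemma 6.3(b) gives $|f^*|^2\lesssim c_t$ there. It remains to bound $\|g\|_{A'}^2$.

If $A$ is the cell with $W\le1/N$, then $|g|^2\le16r^2/N\lesssim L/N^2$ on $A$. Otherwise, $w<W\le2w$ on $A$ for some number $w>0$, and there are two cases.

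* If $w<2500t$, then $|g|^2\le5000t|\bar\psi|^2\lesssim t\delta^2$ on $A'$.
* If $w\ge2500t$, then (12) and Lemma 6.3(c) give
$$\|g\|_{A'}^2\le2w\|\bar\psi\|_{A\setminus A'}^2\le2\|g\|_{A\setminus A'}^2\lesssim\int_Ac_t .$$

This proves the proposition. ∎

### 6.3. Proof of the oracle bounds

**Proof of Theorem 3.1.** By Plancherel's identity, it suffices to bound $\mathbb E\|g\mathbb 1_{\hat S}-f^*\|^2$. The integrand never exceeds $4$.

By Hoeffding's inequality, the first inequality in (9) fails with probability at most $4(n+|u|)^{-2}$, whose integral over $\mathbb R$ is $8/n$. The second fails with probability at most $4N^{-2}$.

• *Frequencies $|u|>U$.* Here $u\in\hat S$ if and only if $|\bar\psi(u)|\ge4r$. At good frequencies, Lemma 6.3(a) and (b) with $t=0$ bound the integrand by $C(v_1+v_2)$. Failures of the first inequality in (9) contribute at most $32/n$.

If only the second inequality fails, then $|g\mathbb 1_{\hat S}|\le2\sqrt N|f^*|$, because $|\bar\psi|^{1/d}\ge N^{-1/2}$ on $\hat S$. The expected contribution at $u$ is then $\lesssim|f^*(u)|^2/N\le v_2(u)$. Altogether, these frequencies contribute

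$$\lesssim\int_{|u|>U}v_1+\sum_{j>J}\rho_j+\frac1n .$$

• *Frequencies $|u|\le U$.* Fix deterministic numbers $t_0,\dots,t_J\ge0$. The event $\Omega^c$ contributes at most $8U\cdot2N^{-2}\lesssim1/N$.

The event $\Omega$ and the cells are determined by the training data. By Lemma 6.2, on $\Omega$ each cell is unreliable with conditional probability at most $7N^{-2}$. The cells have total measure at most $2U$, so the unreliable ones contribute $\lesssim1/N$.

On $\Omega$, the rest of $I_j$ consists of three parts.

* On $\{|\bar\psi|\ge4r\}$, the integrand is $\lesssim c_{t_j}$ by Lemma 6.3(a).
* On $\{|\bar\psi|<1/N\}$, the estimate is zero and $|\psi|^2\le2\delta^2+2N^{-2}$. By Lemma 6.3(b), the integrand is $\lesssim c_{t_j}+t_jN^{-2}$.
* There are at most $CL$ reliable cells. Proposition 6.4 applies to each of them, with $z_j\lesssim DL2^{j/2}/N$.

Since $|I_j|\le N$, the total loss on these parts is

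$$\lesssim\int_{I_j}c_{t_j}+t_j\frac{DL^22^{j/2}}N+\frac{|I_j|L}{N^2}.$$

By (10), $\mathbb E\|\delta\|_{I_j}^2\le e_j+64|I_j|N^{-2}\le e_j+64/N$. The bad frequencies in $[-U,U]$ have expected measure $\lesssim1/N$. Finally, $\sum_{j\le J}|I_j|L/N^2\le2/N$. Summing over $j\le J$ and taking the infimum over the $t_j$ gives (5). ∎

**Proof of Corollary 3.2.** With $t=0$, we get $\sum_j\rho_j\le\int v_2$. For $|u|>\pi m$, use $v_1+v_2\le2|f^*|^2$. For $|u|\le\pi m$, use the second entry of each minimum, together with $|f^*|\le1$ and

$$\frac LN\lesssim\frac{\log n}n+\frac{\log M}M ,$$

recalling that $M=n$ when $d=2$. The comparison with (2) follows from $|\varphi|\le1$ and $\log(n+|u|)\lesssim\log n\,\log(e+|u|)$. ∎

### 6.4. Proof of Corollary 4.1

Here $D\lesssim1$, and we may assume that $N$ is large. Splitting the integral at $|u|=(n/\log n)^{1/(2\alpha+2\beta)}$ shows that $\int v_1$ is bounded by a multiple of the first term in the claim.

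Write $k=2^j$ and $k_*=N^{2/(4\gamma-1)}$. Then $k_*\le N^{2/3}\le U$. Hence $\sum_{j>J}\rho_j\lesssim U^{1-2\alpha}\le N^{-\theta}$. Also $\rho_0\lesssim L/N$.

For $1\le j\le J$, take either $t=0$ or $t=Ck^{2\gamma-2\alpha}$ in (4). For $C$ large, the second choice makes $I_j\cap E_t$ empty. Thus

$$\rho_j\lesssim L^2\min\Big\{k^{1-2\alpha},\ \frac{k^{2\gamma-2\alpha+1}}N,\ k^{2\gamma-2\alpha}\Big(e_j+\frac{\sqrt k}N\Big)\Big\}. \tag{13}$$

We also have

$$k^{1-2\alpha}\le N^{-\theta}\ \text{ for }k\ge k_*,\qquad\frac{k^{2\gamma-2\alpha+1/2}}N\le N^{-\theta}\ \text{ for }1\le k\le k_*. \tag{14}$$

The second inequality holds at both endpoints, and hence in between. Since $J\lesssim L$, it suffices to bound each $\rho_j$ separately.

(i) The function $\psi=\varphi^d$ has the same form as $\varphi$, with order $\gamma$ and finitely many shifts $y_l$. Repeated integration by parts gives, for every $p\in(0,1]$,

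$$|h^{(j)}(x)|\le C_p\,k^{1-\gamma}\sum_l(1+k|x-y_l|)^{-2/p}.$$

As $\gamma\ge1$, this implies $\int|h^{(j)}|^p\lesssim1/k$. By Proposition 2.1,

$$e_j\lesssim\Big(\frac{kL}N\Big)^{1-p/2}\int|h^{(j)}|^p+\frac1N\lesssim\Big(\frac LN\Big)^{1-p/2}.$$

Taking $p$ small and using (13) and (14) proves (i).

(ii) We use Carlson's inequality $(\int|h|)^2\lesssim\|h^*\|\,\|(h^*)'\|$. It gives $\int|h^{(j)}|\lesssim k^{-\gamma}$, and so

$$e_j\lesssim k^{1/2-\gamma}\sqrt{L/N}+1/N .$$

We distinguish three ranges of $k$.

* If $k\ge N^{1/(2\gamma)}$, then $e_j\lesssim\sqrt{kL}/N$ and (14) applies.
* If $k\le N^{1/(2\gamma+1)}$, the second entry in (13) is at most $N^{-1}\vee N^{-2\alpha/(2\gamma+1)}$.
* In between, the only term not covered by (14) is $k^{\gamma-2\alpha+1/2}N^{-1/2}$, up to logarithms. It is monotone in $k$. It equals $N^{-2\alpha/(2\gamma+1)}$ at the left endpoint, and by (14) it is at most $N^{-\theta}$ at the right endpoint.

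This proves (ii). ∎

### 6.5. Proof of Theorem 4.2

We enlarge $\varphi$ on one band by an amount that the noise sample cannot detect. We then shrink $f^*$ so that the law of $Y$ is unchanged.

Fix a small $\eta>0$ and put

$$k=\lceil M^{2/(4\beta-1)+\eta}\rceil,\qquad K=M^{\eta/2},\qquad a=Kk^{-\beta}.$$

We have $\beta>1$, $\alpha>1/2$ and $\theta<1$. Hence, for all sufficiently small $\eta$, there is $c>0$ such that

$$ak\to0,\qquad Ma^2\sqrt k\to0,\qquad K^3k^{1/2-\alpha}\lesssim k^{-c},\qquad k^{1-2\alpha}\gtrsim M^{c-1}. \tag{15}$$

• *Perturbed errors.* The function $\varphi$ is even, positive and integrable. So $f_\varepsilon$ is continuous and bounded away from zero on some $[-x_0,x_0]$ with $x_0\le1$. Let $w$ be an even $C^\infty$ probability density supported there. Then $w^*\ge\cos1$ on $[-1,1]$.

Let $\xi_k,\dots,\xi_{2k}$ be independent and uniform on $[-1,1]$, and define

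$$f_\varepsilon^\xi(x)=f_\varepsilon(x)+a\,w(x)\sum_l\xi_l\sin(lx).$$

The perturbation is odd, and it is uniformly small by (15). So $f_\varepsilon^\xi$ is a bounded density for large $M$. Its characteristic function is

$$\varphi^\xi=\varphi+iaB_\xi,\qquad B_\xi(u)=\tfrac12\sum_l\xi_l\big(w^*(u-l)-w^*(u+l)\big).$$

The function $B_\xi$ is real and odd. It and each of its derivatives are bounded uniformly in $k$ and $\xi$. In particular, $|\varphi^\xi|\ge\varphi>0$.

Put $\Theta_\xi=\varphi/\varphi^\xi=(1+iaB_\xi/\varphi)^{-1}$. For $k\le|u|\le2k$, we have $a/\varphi\asymp K$ and $|\varphi^{(q)}|\lesssim\varphi$. Hence $\Theta_\xi$ and its first three derivatives are $O(K^3)$ there. For such $u$ and large $M$, one of the $\xi_l$ has a coefficient in $B_\xi(u)$ that is bounded away from zero. So $B_\xi(u)$ has a uniformly bounded density, and

$$\mathbb E_\xi|\Theta_\xi(u)|^2\lesssim\int\frac{dy}{1+K^2y^2}\lesssim\frac1K,\qquad k\le|u|\le2k. \tag{16}$$

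• *The perturbation is undetectable.* Let $\Gamma_{ll'}=\int w(x)^2\sin(lx)\sin(l'x)/f_\varepsilon(x)\,dx$. The sines are orthogonal on $[-\pi,\pi]$, so $\Gamma$ has bounded operator norm.

Let $\chi^2$ be the chi-square divergence of the mixture $\mathbb E_\xi(f_\varepsilon^\xi)^{\otimes M}$ from $f_\varepsilon^{\otimes M}$. With an independent copy $\xi'$ of $\xi$,

$$1+\chi^2=\mathbb E(1+a^2\xi^\top\Gamma\xi')^M\le\mathbb Ee^{Ma^2\xi^\top\Gamma\xi'}\le\mathbb Ee^{M^2a^4|\Gamma\xi|^2/2}\le e^{CM^2a^4k}\to1. \tag{17}$$

• *The targets.* The density

$$\frac1{2\pi}\Big(\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2}\Big)$$

is of exact order $(1+x^2)^{-1}$, and its transform is supported in $[-2,2]$. Let $f^\circ$ be a dilation of it, spread out enough that $f^\circ\in\mathcal F(\alpha,R)$.

Let $b\ne0$ be a $C^\infty$ function with values in $[0,1]$ and support in $(0,1)$. Let $\sigma_k,\dots,\sigma_{2k-1}$ be independent random signs, independent of $\xi$. Define real functions by

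$$p_{\sigma,\xi}^*(u)=(3k)^{-\alpha}\,\Theta_\xi(u)\sum_l\sigma_l\,b(|u|-l),\qquad(f^{\sigma,\xi})^*=(f^\circ)^*\Theta_\xi+p_{\sigma,\xi}^* .$$

We also use these definitions for $\xi=0$, where $\Theta_0=1$. Each $f^{\sigma,\xi}$ has integral one, and

$$(f^{\sigma,\xi})^*\varphi^\xi=(f^{\sigma,0})^*\varphi. \tag{18}$$

We claim that $f^{\sigma,0}$ and $f^{\sigma,\xi}$ are nonnegative with probability tending to one.

First consider the low frequencies. Let $\chi_0$ be an even, compactly supported $C^\infty$ function equal to one on $[-2,2]$. The function $\chi_0(\Theta_\xi-1)$ and its first two derivatives are $O(a)$. Its inverse transform is therefore $O(a/(1+x^2))$, and so is the convolution of this inverse transform with $f^\circ$. Consequently,

$$|f^{\sigma,\xi}-f^\circ-p_{\sigma,\xi}|\lesssim af^\circ .$$

Next, write $p_{\sigma,\xi}=\sum_l\sigma_lq_l$. Three integrations by parts give $|q_l(x)|\lesssim K^3k^{-\alpha}(1+|x|)^{-3}$. The transform of $G(x)=(1+x^2)p_{\sigma,\xi}(x)$ is supported in $[-2k,2k]$, so Nikolskii's inequality gives $\|G\|_\infty^q\le C_qk\int|G|^q$ for $q\ge2$. By Khintchine's inequality and (15), for $q$ large enough and uniformly in $\xi$,

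$$\mathbb E_\sigma\|G\|_\infty^q\lesssim k\,(K^3k^{1/2-\alpha})^q\to0 .$$

This proves the claim. Whenever $f^{\sigma,0}\ge0$, it belongs to $\mathcal F(\alpha,R)$.

• *Conclusion.* Let $\Delta=\|p_{\sigma,0}\|^2$. It does not depend on $\sigma$, and $\Delta\asymp k^{1-2\alpha}$. By (16), $\mathbb E_\xi\|p_{\sigma,\xi}\|^2\lesssim\Delta/K$. Consider the event

$$\mathcal E=\{\|\tilde f-(\tilde f)_1\|^2\ge\Delta/4\}.$$

If $f^{\sigma,\xi}\ge0$, the pair $(f^{\sigma,\xi},f_\varepsilon^\xi)$ satisfies (A1) and (A2). For this pair, $f-f_1=p_{\sigma,\xi}$ and $\operatorname{pen}(1)\lesssim\log M/M$. By (7) and Markov's inequality, the probability of $\mathcal E$ under this pair is

$$\lesssim\frac{\Lambda_M}\Delta\Big(\|p_{\sigma,\xi}\|^2+\frac{\log M}M\Big).$$

The average of this bound over $(\sigma,\xi)$ is $\lesssim\Lambda_M\big(1/K+\log M/(M\Delta)\big)$, which tends to zero by (15).

For fixed $\sigma$, the law of the $Y$-sample does not depend on $\xi$, by (18). By (17), the mixture law of the noise sample is within total variation $o(1)$ of its law under $f_\varepsilon$. The values of $(\sigma,\xi)$ for which nonnegativity fails have probability $o(1)$. Hence, for large $M$, there is a $\sigma$ with $f^{\sigma,0}\in\mathcal F(\alpha,R)$ such that $\mathcal E$ has probability at most $1/2$ under $(f^{\sigma,0},f_\varepsilon)$.

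On $\mathcal E^c$, we have $\|\tilde f-f^{\sigma,0}\|\ge\sqrt\Delta/2$. The risk at $f^{\sigma,0}$ is therefore at least

$$\Delta/8\asymp M^{-\theta-\eta(2\alpha-1)}.$$

Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎
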